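# Clustering Ensemble on Search Spaces Pruned from Both Sides

Claude

*Autonomous unpublished manuscript*

**Abstract.** The majority prune bounds every median partition from below: objects grouped by most of the ensemble stay together. We ask whether the same dissimilarity measure can also bound its medians from above, by keeping every bipartition that less than a fraction β of the ensemble violates. For n objects, we prove that the largest possible β is Θ(1/n) for metrics, Θ(1/√n) for symmetric measures with zero diagonal, and 1/(log₂ n + O(1)) for arbitrary measures. Each rate is attained by an explicit measure. We also consider upper bounds obtained by thresholding the co-association matrix. For these we find the optimal threshold exactly under the majority prune, and up to absolute constants under every higher quota.

**Keywords:** Clustering ensemble, partition lattice, median partition, search space reduction, dual majority rule.

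## 1 Introduction

A clustering ensemble is a list P₁, …, Pₘ of partitions of a set X of n objects, with repetitions allowed. Given a dissimilarity measure d, a *median partition* is a minimizer of

$$SoD(P)=\sum_{i=1}^m d(P,P_i).$$

By a *measure* we mean any real function of two partitions. We call it a *semimetric* if it is symmetric and d(P,P) = 0 for all P.

Vega-Pons and Avesani [1] gave a family of measures, containing the lattice metric, whose medians are coarser than the majority rule. This reduces the search space enormously. They also observed that the consensus may collapse into one cluster, and suggested quotas such as 2/3 or 3/4 as a compromise. Their prune can only force objects together. This raises the question studied here: *if a measure allows the majority prune, how far can it also be guaranteed to keep objects apart?*

The natural hope is the dual majority rule, which keeps every bipartition respected by most of the ensemble. In a modular lattice, medians for the lattice metric lie between the majority rule and its dual (Barthélemy [2]). Leclerc related the one-sided bounds to semimodularity [3] and to valuations [4]. For the Mirkin distance, medians keep unanimous pairs together, and their clusters are connected by pairs that at least half of the ensemble supports (see [5, 6]). Optimal quotas have also been studied for particular distances between rankings [7]. These results concern a given distance or a structured family of distances. To our knowledge, the best two-sided prune over all measures has not been considered.

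We show that no measure allows both majority rules once n ≥ 8, and we determine what can be saved. The tolerable fraction of dissent has order 1/n for metrics, 1/√n for semimetrics and 1/log n in general (Corollary 1). The last estimate has a sharp leading constant. We then determine the trade-off between a higher quota and an upper bound based on co-association (Corollary 2).

Section 2 defines the prunes. Section 3 proves the impossibility results and constructs measures that match them. Section 4 discusses the bounds, and Section 5 concludes.

## 2 Partition Lattice

We write P ⪯ Q if P is finer than Q, and |P| for the number of clusters. The finest and coarsest partitions are **0** and **1**. The *atom* $P_{xy}$ has {x,y} as its only non-singleton cluster. A *cut* is a partition B = {A,A′} with two clusters. A cluster *crosses* B if it meets both sides, and a partition crosses B if one of its clusters does. Every partition is the join of the atoms below it and the meet of the cuts above it. Logarithms are in base 2.

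Medians depend only on relative frequencies, so we write ensembles as rational convex combinations of partitions. The *cost* of P is SoD(P)/m. Let γ(xy) be the fraction of the ensemble that groups x with y, and χ(B) the fraction that crosses B. For q ∈ [1/2,1) and β, p ∈ (0,1], define

$$c_q=\bigvee\{P_{xy}:\gamma(xy)>q\},\qquad c^*_\beta=\bigwedge\{B:\chi(B)<\beta\},\qquad \bar c_p=\bigvee\{P_{xy}:\gamma(xy)\ge p\}.$$

**Definition 1.** A measure *allows the q-floor* if $c_q\preceq P^*$ for every ensemble and every median $P^*$. It *allows the β-cut ceiling* if always $P^*\preceq c^*_\beta$, and the *p-pair ceiling* if always $P^*\preceq\bar c_p$.

The 1/2-floor is the majority prune, and $c^*_{1/2}$ is the dual majority rule. If B separates x from y, then γ(xy) ≤ χ(B). Hence $c_{1/2}\preceq\bar c_\beta\preceq c^*_\beta$ for β ≤ 1/2, so these requirements never conflict on a single ensemble.

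*Example 1.* Consider the ensemble 12|3|45|6, 1|23|4|56, 13|25|46. The majority rule is **0**, so it leaves all 203 partitions as candidates. The dual majority rule is 123|456, which would leave 25.

We use two immediate facts.

- **Pinning.** If a measure allows a floor and a ceiling, and ceiling ⪯ Q ⪯ floor for some ensemble, then Q is its unique median.
- **Consistency.** If Q is the unique median of several ensembles, it is the unique median of any mixture of them.

Playing consistency against a majority principle is a classical idea from voting theory; see Young and Levenglick [8].

The *lattice metric* δ(P,R) = |P| + |R| − 2|P∨R| is the distance in the Hasse diagram. Let G(P,R) be the simple bipartite graph joining each cluster of P to the clusters of R that it meets. It has at most n edges and exactly |P∨R| components. Merging two clusters of P changes δ(P,R) by −1 if they lie in the same component, and by +1 otherwise.

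Suppose that exactly t ≥ 1 clusters $C_1,\dots,C_t$ of P cross B = {A,A′}. We use two competitors of P:

- $P^-=P\wedge B$ splits each $C_j$ into the *pieces* $C_j\cap A$ and $C_j\cap A'$.
- $P^+$ merges $C_1,\dots,C_t$ into one cluster.

Their δ-distances from P are t and t − 1.

**Lemma 1.** *Let R ⪯ B. Let a and a′ count the components of $G(P^-,R)$ that contain a piece in A and in A′, respectively. Let h count the components of G(P,R) that contain some $C_j$. Then z = a + a′ − 2h is non-negative, and*

$$\delta(P^-,R)-\delta(P,R)=t-2h-2z,\qquad \delta(P^+,R)-\delta(P,R)=2h-t-1 .$$

*Proof.* Each component of $G(P^-,R)$ lies on one side of B. Each of the h components contains at least one from each side, so a, a′ ≥ h. Passing to $P^-$ increases |P| by t and |P∨R| by a + a′ − h = h + z. Passing to $P^+$ decreases them by t − 1 and h − 1. □

Together with the triangle inequality, this gives

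$$\delta(P^-,R)+\delta(P^+,R)-2\delta(P,R)\le\begin{cases}-1&\text{if }R\preceq B,\\ 2t-1&\text{for every }R.\end{cases}\tag{1}$$

## 3 Methods

To show that P is not a median, we exhibit a non-negative combination of differences d(P′,R) − d(P,R) whose average over the members R of the ensemble is negative. One of the competitors P′ then has smaller cost.

### 3.1 Prune based on cuts: arbitrary measures

**Proposition 1.** *Let k ≥ 2 and ℓ ≥ 1 be integers with $k^\ell\le n$, and let q ≤ 1 − 1/k. If a measure allows the q-floor and the β-cut ceiling, then β ≤ 1/ℓ.*

*Proof.* Suppose otherwise, and choose a rational e > 0 with 1/ℓ + e < β. Fix Y ⊆ X of size $k^\ell$. In all partitions below, objects outside Y are singletons. Let Q have Y as a cluster.

Arrange Y on a circle, and let $I_1,\dots,I_k$ be its partitions into arcs of k consecutive objects. In the ensemble

$$\mathbb P=eQ+\frac{1-e}{k}\sum_j I_j ,$$

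consecutive objects have γ > q. The cuts that isolate an object outside Y have χ = 0. So this ensemble pins Q.

Now identify Y with the grid $\{1,\dots,k\}^\ell$, and let $L_i$ be its partition into lines in direction i. Consider

$$\mathbb P'=eQ+\frac{1-e}{\ell}\sum_i L_i .$$

A cut with side $\{y\in Y:y_i=v\}$ is crossed only by $L_i$ and Q, so it has χ < β. Thus this ensemble pins **0**.

Every image of ℙ under a permutation of Y still pins Q, and every image of ℙ′ still pins **0**. Average each ensemble over all these permutations. The two averages coincide, because every $I_j$ and every $L_i$ divides Y into clusters of size k. By consistency, both Q and **0** are the unique median of this average, a contradiction. □

No invariance of the measure under relabeling was assumed. The bound is matched by adding a size penalty to δ.

**Definition 2.** Put β = 2q/log(2n) and w(c) = 1 − β log(n/c). The *size-penalized measure* is

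$$\lambda_q(P,R)=\delta(P,R)+\pi(P)-\pi(R),\qquad \pi(P)=\sum_{C\in P}w(|C|).$$

**Proposition 2.** *The measure $\lambda_q$ allows the q-floor and the β-cut ceiling with β = 2q/log(2n).*

*Proof.* Suppose that P separates x from y and γ(xy) > q. Merge their clusters, of sizes c and c′. The average of δ changes by at most 1 − 2γ(xy), and π changes by

$$-1+\beta\log\frac{n(c+c')}{cc'}\ \le\ -1+2q. \tag{2}$$

The total is negative, so P is not a median.

Suppose now that P crosses B and χ(B) < β. If a cluster of size c has pieces of sizes c′ and c″, then

$$w(c')+w(c'')-2w(c)=\beta\log\frac{c'c''}{c^2}\le-2\beta .$$

The merged cluster of $P^+$ has w ≤ 1. Therefore $\pi(P^-)+\pi(P^+)-2\pi(P)\le 1-2t\beta$. The left side of (1) has average at most −1 + 2tχ(B). The sum is at most 2t(χ(B) − β) < 0, so P is not a median. □

The change in (2) lies strictly between −1 and 1. Hence $\lambda_q$ satisfies all the axioms of a metric except symmetry. Replacing −π(R) by +π(R) makes it symmetric without changing the medians, but loses the zero diagonal. The next section shows that this loss is unavoidable.

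### 3.2 Prune based on cuts: semimetrics and metrics

Any positive ceiling forces a structure close to that of the valuation metrics of [4].

**Proposition 3.** *Let d be a semimetric that allows the majority prune and some β-cut ceiling. Then d(P,R) > 0 for P ≠ R, and:*

1. *d(P,R) = d(P,Q) + d(Q,R) whenever P ⪯ Q ⪯ R;*
2. *d(P,R) ≥ d(P,P∨R) + d(R,P∨R) for all P and R;*
3. *d(P,Q) ≥ d(B,**1**) whenever P ⪯ Q and B is a cut crossed by Q but not by P.*

*Proof.* The ensemble consisting of R alone pins R, which gives positivity.

If $c^*_\beta\preceq Q\preceq\bar c_{1/2}$ for some ensemble, then Q is a median of it. Indeed, mixing in **1** with a small weight pins Q, and that weight can tend to zero. Fix a rational b with 0 < b < min(β,1/2). We apply this observation three times.

Let Q = P∨R′ with R′ ⪯ R. Then Q is a median of ½P + (½ − b)Q + bR. Comparing its cost with that of P gives

$$d(P,Q)+d(Q,R)\le d(P,R).$$

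Taking R′ = R proves (2) of the statement, and taking R′ = Q proves one inequality in (1). For the other, R is a median of ½P + ½R when P ⪯ R; compare its cost with that of Q.

Finally, for P ⪯ Q, the partition Q is a median of (½ − b)P + ½Q + bB. Comparison with P gives d(Q,B) ≤ d(P,Q) + d(P,B). Under the hypotheses of (3), Q∨B = **1** and P ⪯ B. The first two parts now yield

$$d(Q,\mathbf 1)+d(B,\mathbf 1)\le d(Q,B)\le d(P,Q)+d(P,B)=2d(P,Q)+d(Q,\mathbf 1)-d(B,\mathbf 1),$$

which proves the third. □

**Proposition 4.** *Let n ≥ 4 and β ≤ 1/2. If a semimetric d allows the majority prune and the β-cut ceiling, then $\beta\le\sqrt{2/(n-2)}$. If d is a metric, then β ≤ 4/(n+2).*

*Proof.* Put s = ⌊(n+1)/4⌋ ≥ (n−2)/4. Among cuts with at least s objects on each side, choose B = {A,A′} minimizing ω = d(B,**1**). Let M consist of s disjoint pairs crossing B, together with singletons. We claim that

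$$d(M,Q)\ge s\omega\qquad\text{for every }Q\preceq B. \tag{3}$$

Each cluster of M∨Q either contains a cluster of Q inside A or consists of unpaired objects of A′. The same holds with the sides exchanged. Adding the two resulting bounds gives 2|M∨Q| ≤ |Q| + n − 2s, that is, δ(M,Q) ≥ s.

Take a path in the Hasse diagram from M up to M∨Q and down to Q. It has at least s edges. By Proposition 3, its total d-length is at most d(M,Q).

For each of its first s edges, the finer endpoint has at least n − 2s + 1 ≥ 2s clusters. These clusters can be divided into two groups of at least s each, separating the two clusters that the edge merges. By part 3 of Proposition 3 and the choice of B, the edge has length at least ω. This proves (3).

Put ξ = d(M,B) − d(M,**1**), and take a rational b ∈ (0,β). Consider the ensemble

$$\tfrac{1-b}{2}\,\mathbf 0+\tfrac{1-b}{2}\,B+bM .$$

By additivity along chains and (3), every Q ⪯ B costs at least $\frac{1-b}{2}d(\mathbf 0,B)+bs\omega$. The cost of M is $\frac{1-b}{2}(d(\mathbf 0,B)+\omega+\xi)$. Since χ(B) = b < β, the medians lie below B and M is not one of them. Hence

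$$2bs\omega<(1-b)(\omega+\xi). \tag{4}$$

If d is a metric, then ξ ≤ ω, and (4) gives b < 1/(s+1).

In general, the ensemble (1−b)B + bM pins B. Comparing B with **1** gives bξ < (1−b)ω, so ω + ξ < ω/b. Now (4) gives 2sb² < 1. In both cases, let b tend to β. □

To attain the order 1/√n, we charge for cycles in the graph G(P,R). For a multigraph G, let τ(G) be the number of ways to choose a spanning tree in every component.

**Definition 3.** Put $\eta=1/\sqrt{2n}$ and Γ(P,R) = log τ(G(P,R)). The *forest measure* is

$$\varphi(P,R)=\delta(P,R)+\eta\,\Gamma(P,R).$$

It is symmetric and vanishes exactly on the diagonal. Note that 0 ≤ Γ ≤ n and η log(n+1) ≤ 1.

We need three facts about τ.

- Adding a bridge, or identifying vertices in different components, does not change τ.
- Identifying two vertices joined by a path of length at most n multiplies τ by at most n. Indeed, a two-tree spanning forest of their component that separates them can be completed by an edge of the path. By deletion and contraction, adding an edge between them multiplies τ by at most n + 1.
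- By the matrix-tree theorem, τ is the determinant of the Laplacian after one vertex of each component is deleted.

**Lemma 2.** *In the situation of Lemma 1,*

$$\Gamma(P^-,R)+\Gamma(P^+,R)-2\Gamma(P,R)\le-2(t-h)+2z\log(n+1).$$

*Proof.* Write G = G(P,R) and $G^\pm=G(P^\pm,R)$. Components containing no $C_j$ contribute the same factor to all three values of τ, so we discard them.

Add a − h bridges between pieces in A, and a′ − h bridges between pieces in A′, so that two pieces on the same side are connected exactly when their clusters are connected in G. This turns $G^-$ into a graph $H^-$ with $\tau(H^-)=\tau(G^-)$.

Identifying the two pieces of each $C_j$ turns $H^-$ into a multigraph H. This is G with z edges added inside components, so $\tau(H)\le(n+1)^z\tau(G)$.

Choose one $C_j$ in each component of H. Delete it from the Laplacian of H, and delete both its pieces from the Laplacian of $H^-$. The vertices other than the $C_j$ and their pieces give the same principal submatrix in both. Its determinant D counts the spanning trees of the multigraph in which all pieces are identified. Removing loops and repeated edges from that multigraph gives $G^+$, so $D\ge\tau(G^+)$.

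Take the Schur complement of this submatrix. No edge of $H^-$ joins the two sides. For $H^-$ we therefore obtain two positive definite blocks N and N′, each of order t − h, and for H we obtain N + N′. Thus

$$\tau(H^-)=D\det N\det N',\qquad \tau(H)=D\det(N+N').$$

Concavity of log det gives $\det(N+N')^2\ge4^{t-h}\det N\det N'$. Hence $\tau(H)^2\ge4^{t-h}\tau(G^-)\tau(G^+)$, and the lemma follows. □

**Proposition 5.** *The forest measure allows the majority prune and the β-cut ceiling with $\beta=1/(\sqrt{8n}+2)$.*

*Proof.* Consider merging two clusters C and D of P. If they lie in different components of G = G(P,R), then φ increases by 1. Otherwise it changes by at most −1 + η log n ≤ 1.

Suppose that C and D have a common neighbor S. We show that τ does not increase, so that φ decreases by at least 1. The new graph arises by deleting the edge DS, identifying C with D, and removing repeated edges. A spanning tree of the affected component lifts to a two-tree forest of G − DS that separates C from D. Add DS if S lies with C, and add CS otherwise. This map into spanning trees is injective, because the presence of DS tells us which edge was added.

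If x ∈ C, y ∈ D and γ(xy) > 1/2, most members of the ensemble provide such a neighbor. Merging then lowers the cost, which proves the majority prune.

Now let P cross a cut B with χ(B) < β. Put $\Delta^\pm=\varphi(P^\pm,R)-\varphi(P,R)$ and $W=(1+\eta)\Delta^-+\Delta^+$. For R ⪯ B, Lemmas 1 and 2 give

$$\Delta^-+\Delta^+\le-1-2\eta(t-h),\qquad \Delta^-\le t-2h+\eta n .$$

Since η²n = 1/2, it follows that

$$W\le-1-\eta t+\eta^2n=-\eta(t+\eta n).$$

For every R we have $\Delta^\pm\le t+\eta n$, so W ≤ (2+η)(t + ηn). The average of W is therefore at most

$$(t+\eta n)\big((2+2\eta)\chi(B)-\eta\big).$$

This is negative because β = η/(2+2η). □

**Corollary 1.** *Let n ≥ 4. In each class below, consider the supremum of the β ≤ 1/2 for which some measure allows both the majority prune and the β-cut ceiling. It satisfies these bounds.*

| Class | Lower bound | Attained by | Upper bound |
|---|---|---|---|
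| Metrics | $1/n$ | $\delta$ | $4/(n+2)$ |
| Semimetrics | $1/(\sqrt{8n}+2)$ | $\varphi$ | $\sqrt{2/(n-2)}$ |
| All measures | $1/(\log n+1)$ | $\lambda_{1/2}$ | $1/\lfloor\log n\rfloor$ |

*Proof.* The lattice metric allows the majority prune [1, 3]. It allows the 1/n-cut ceiling by (1), since 2t ≤ n. The other entries follow from Propositions 1 (with k = 2), 2, 4 and 5. □

### 3.3 Prune based on pairs

The pair ceiling is a stronger requirement, and it can be read directly from the co-association matrix.

**Proposition 6.** *Let k ≥ 2 be an integer, n ≥ 2k and q ≤ 1 − 1/k. If a measure allows the q-floor and the p-pair ceiling, then*

$$p\le\frac{k^2-1}{6\lfloor n^2/4\rfloor}.$$

*Proof.* Take a balanced cut B = {A,A′}, and distinct objects $x_1,\dots,x_k\in A$ and $y_1,\dots,y_k\in A'$. Put $R_0=B$. For 0 < j < k, obtain $R_j$ from B by making $\{x_1,\dots,x_j,y_1,\dots,y_{k-j}\}$ a third cluster.

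Each consecutive pair of the path $x_k,\dots,x_1,y_1,\dots,y_k$ is separated in exactly one $R_j$. Every other object always accompanies $x_k$ or $y_k$. So for rational e ∈ (0,1), the ensemble $e\mathbf 1+\frac{1-e}{k}\sum_jR_j$ has $c_q=\mathbf 1$.

Average it over the permutations that preserve A and A′. By consistency, **1** remains the unique median. Every pair across B now has

$$\gamma=e+\frac{1-e}{k|A||A'|}\sum_{j=1}^{k-1}j(k-j)=e+(1-e)\frac{k^2-1}{6\lfloor n^2/4\rfloor}.$$

The ceiling requires γ ≥ p. Let e tend to zero. □

**Definition 4.** Let T contain each object independently with probability ρ ∈ (0,1], and let $P_T$ denote restriction to T. The *sampled lattice metric* is

$$\delta_\rho(P,R)=\mathbb E\,\delta(P_T,R_T).$$

This is a metric, and δ₁ = δ. As ρ tends to zero, $\delta_\rho/\rho^2$ tends to the number of pairs on which P and R disagree. The family thus interpolates between the lattice metric and the Mirkin distance.

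**Proposition 7.** *The metric $\delta_\rho$ allows the q-floor for q = (4−3ρ)/(4−2ρ).*

*Proof.* Let x and y lie in different clusters C and D of P. Consider three changes: move x to D, move y to C, and merge C with D. Let Δ₁, Δ₂, Δ₃ be the resulting changes in $\delta_\rho(P,R)$, and put

$$W=(1-\rho)(\Delta_1+\Delta_2)+\rho^2\Delta_3 .$$

The triangle inequality gives Δ₁, Δ₂ ≤ 2ρ and Δ₃ ≤ 1. Hence W ≤ 4ρ − 3ρ² for every R.

We claim that W ≤ −ρ² if x and y share a cluster S of R. Condition on U = T∖{x,y}. Let G be the graph $G(P_U,R_U)$, keeping clusters that miss U as isolated vertices. For such a graph, δ equals

$$f(G)=2\,(\text{edges in a maximal forest})-(\text{non-isolated vertices}).$$

Under P, sampling x adds the edge CS and sampling y adds DS. The two outcomes with exactly one of x, y sampled cancel in Δ₁ + Δ₂. Conditionally, therefore, Δ₁ + Δ₂ = ρ²σ, where

$$\sigma=f(G+CS)+f(G+DS)-2f(G+CS+DS).$$

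On a given sample, merging changes δ by −1 if C and D are connected, by 0 if one is isolated, and by +1 otherwise. Let i count the isolated vertices of G among C and D. The conditional values are as follows.

| Position in G | σ | Δ₃ + 1 |
|---|---|---|
| C and D connected | 0 | 0 |
| S connected to exactly one of C, D | i − 2 | (1−ρ)(2−i) |
| Three different components, i = 0 | −4 | (1−ρ)(2+2ρ) |
| Three different components, i = 1 | −3 | (1−ρ)(1+2ρ) |
| Three different components, i = 2 | −2 | (1−ρ)(1+ρ) |

Every row satisfies (1−ρ)σ + Δ₃ ≤ −1, which proves the claim. The average of W is thus at most ρ(4 − 3ρ − (4−2ρ)γ(xy)). This is negative when γ(xy) > q. □

**Proposition 8.** *The metric $\delta_\rho$ allows the p-pair ceiling for p = 1/(2Λ), where*

$$\Lambda=\big(1+\rho(\lfloor n/2\rfloor-1)\big)\big(1+\rho(\lceil n/2\rceil-1)\big).$$

*Proof.* If $P\npreceq\bar c_p$, then P crosses a cut B = {A,A′} across which every pair has γ < p. Let $C_1,\dots,C_t$ be the crossing clusters, and let T′ be an independent copy of T.

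Define a random competitor Q from $P^-$ by merging those pieces $C_j\cap A$ for which T′ meets $C_j\cap A'$. Define Q′ with the sides exchanged. Let $\mathcal E$ be the event that T meets both pieces of some $C_j$. Put

$$Z(R)=\delta(Q_T,R_T)+\delta(Q'_T,R_T)-2\delta(P_T,R_T).$$

It suffices to show that $\mathbb E Z(R)$ has negative average over the ensemble.

First let R ⪯ B, and measure all three distances relative to $\delta(P^-_T,R_T)$. The term for Q then depends only on T∩A and T′∩A′. Its expectation is therefore unchanged if we set T′ = T. The same holds for Q′.

With T′ = T, all terms vanish outside $\mathcal E$. On $\mathcal E$, apply Lemma 1 to the restrictions, with u ≥ 1 crossing clusters. The term for P is 2h + 2z − u ≥ a + a′ − u. The terms for Q and Q′ are 2a − u − 1 and 2a′ − u − 1. Hence

$$\mathbb E Z(R)\le-2\Pr(\mathcal E)\qquad(R\preceq B). \tag{5}$$

For general R, put $R^-=R\wedge B$, and let ν count the clusters of $R_T$ that meet both sides. For a partition V, put

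$$\kappa(V)=|V_T\vee R^-_T|-|V_T\vee R_T| .$$

We pass from $R^-_T$ to $R_T$ by joining ν atoms in a fixed order, and κ(V) counts those that still cause a merge after joining with $V_T$. So 0 ≤ κ(V) ≤ ν, and coarsening V cannot increase κ(V). Both Q and Q′ are coarser than $P^-$, and $P_T=P^-_T$ outside $\mathcal E$. Therefore

$$Z(R)-Z(R^-)=2\big(\kappa(Q)+\kappa(Q')-2\kappa(P)\big)\le4\nu\,1_{\mathcal E}. \tag{6}$$

Let F = |T∩A|·|T∩A′|. Each cluster counted by ν contains a sampled pair across B. Thus, on $\mathcal E$, the ensemble average of ν is less than pF.

It remains to bound F on $\mathcal E$. We use Harris's inequality [9]: under a product measure, conditioning on a decreasing event cannot raise the expectation of an increasing function. Order the pairs across B that P groups together, and partition $\mathcal E$ by the first such pair contained in T. Given that this pair is sampled, the absence of all earlier pairs is a decreasing event. Hence

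$$\mathbb E[F\mid\mathcal E]\le(1+\rho(|A|-1))(1+\rho(|A'|-1))\le\Lambda .$$

Since $\Pr(\mathcal E)>0$, (5) and (6) show that the average of $\mathbb EZ(R)$ is less than $(-2+4p\Lambda)\Pr(\mathcal E)=0$. □

**Corollary 2.** *Let n ≥ 4 and q = 1 − ε with 0 < ε ≤ 1/2. The supremum $p^*$ of the pair ceilings that any measure can allow together with the q-floor satisfies*

$$\frac1{8(1+\varepsilon n)^2}\le p^*\le\frac{13}{(1+\varepsilon n)^2}.$$

*The lower bound is achieved by a metric. For the majority prune, $p^*=1/(2\lfloor n^2/4\rfloor)$ exactly, and the lattice metric attains it.*

*Proof.* Apply Propositions 7 and 8 with ρ = 4ε/(1+2ε). Then Λ ≤ (1+2εn)², which gives the lower bound.

For the upper bound, put k = ⌈1/ε⌉. If n < 2k, then εn < 5/2 and the bound exceeds 1. Otherwise εn ≥ 2 and k² − 1 ≤ 2/ε². Using ⌊n²/4⌋ ≥ n²/5, Proposition 6 gives $p^*\le5/(3\varepsilon^2n^2)$, which suffices.

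For q = 1/2 we have ρ = 1 and k = 2, and the values in Propositions 6 and 8 coincide. □

## 4 Results and Discussion

Table 1 evaluates Corollary 1 at the smallest and largest dataset sizes used in [1].

**Table 1.** Bounds on the optimal β under the majority prune, rounded outward.

| n | Metrics | Semimetrics | All measures |
|---|---|---|---|
| 1000 | 0.10–0.40% | 1.0–4.5% | 9.1–11.2% |
| 27000 | 0.0037–0.015% | 0.21–0.87% | 6.3–7.2% |

We draw three consequences.

- The lattice metric is within a factor 4 of the best metric for cut ceilings, and optimal among all measures for pair ceilings. A substantially better cut ceiling requires giving up a metric axiom.
- Raising the quota does not eliminate the collapse reported in [1]. In Proposition 6, all but an arbitrarily small fraction of the ensemble differs from one balanced cut in at most k objects, yet the median is a single cluster. The quotas 2/3 and 3/4 are realized by $\delta_{4/5}$ and $\delta_{2/3}$, and they improve the optimal pair ceiling only by a constant factor.
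- The pair ceiling is computed by finding connected components. For variable β, deciding whether the cut ceiling separates two objects is the NP-hard {s,t}-connectivity problem for hedgegraphs (see [10]). However, any proposed cut is easy to test, and each successful test gives a valid prune.

## 5 Conclusions

The majority prune can be combined with a prune from above, but the tolerable dissent must vanish as the number of objects grows. Its optimal order is 1/n for metrics, 1/√n for semimetrics and 1/log n for arbitrary measures. For ceilings based on co-association, the optimal threshold has order $(1+(1-q)n)^{-2}$, and the sampled lattice metrics attain it.

For every fixed q < 1, Propositions 1 and 2 show that the optimal cut ceiling still has order 1/log n. Its leading constant is determined here only for q = 1/2; for q = 2/3 our bounds on it are 4/3 and log 3. All our guarantees are worst-case, and the quality of the new medians on real data remains to be tested.

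## References

1. Vega-Pons, S., Avesani, P.: Clustering ensemble on reduced search spaces.
2. Barthélemy, J.P.: Trois propriétés des médianes dans un treillis modulaire. Mathématiques et Sciences Humaines **75** (1981) 83–91
3. Leclerc, B.: Medians and majorities in semimodular lattices. SIAM Journal on Discrete Mathematics **3** (1990) 266–276
4. Leclerc, B.: Lattice valuations, medians and majorities. Discrete Mathematics **111** (1993) 345–356
5. Régnier, S.: Sur quelques aspects mathématiques des problèmes de classification automatique. ICC Bulletin **4** (1965) 175–191
6. Barthélemy, J.P., Leclerc, B.: The median procedure for partitions. In: Partitioning Data Sets. DIMACS Series **19** (1995) 3–34
7. Phung, X.K., Hamel, S.: Optimal majority rules and quantitative Condorcet properties of setwise Kemeny voting schemes. arXiv:2304.14980 (2023)
8. Young, H.P., Levenglick, A.: A consistent extension of Condorcet's election principle. SIAM Journal on Applied Mathematics **35** (1978) 285–300
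9. Harris, T.E.: A lower bound for the critical probability in a certain percolation process. Proceedings of the Cambridge Philosophical Society **56** (1960) 13–20
10. Chandrasekaran, K., Chekuri, C., Wang, W., Zhu, W.: Hedgegraph polymatroids. arXiv:2510.25043 (2025)
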